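# Linear or Event-Triggered: Optimal Wireless Control with Packet-by-Packet Actuators in the Fast-Sampling Limit

Claude

*Autonomous unpublished manuscript*

**Abstract—**A wireless control loop can send its commands uncoded or protect them with a short code. We determine the best that either approach can do when a packet is short compared with the time constant of the plant. The controller is arbitrary. The actuator applies an arbitrary fixed map to each received packet and keeps no memory between packets. The channel has Gaussian noise and i.i.d. fading with a finite second moment, and the actuator may have partial channel knowledge.

For a scalar plant with pole $A\downarrow1$ and packets of $d$ symbols, the least SNR for mean-square stability is asymptotically $2\ln A/\max\{\mu,\Phi_d\}$. Here $\mu$ is the power gain of the part of the channel known to the actuator, and $\Phi_d$ is a squared weak-$L^2$ norm of the packet gain. Above the threshold of linear control, no nonlinear map or short code asymptotically improves on the linear cost. Between the stability threshold and the linear threshold, event-triggered pulses attain the optimal growth exponent of the cost. For vector plants, we prove that linear control is asymptotically optimal whenever the cost and the power stay bounded.

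**Index Terms—**Wireless networked control system, coding-free transmission, fading channel, event-triggered control, capacity per unit energy.

## I. Introduction

### A. Motivation

An industrial radio can send thousands of symbols during one time constant of the plant it serves. The receiving actuator is often a simple device that converts a packet into an action and then discards it. Liu, Popovski, Li and Vucetic [1] asked whether such a loop should use coding at all. They optimized linear coding-free control and compared it by simulation with four combinations of BCH codes and modulations. Under fast Gaussian fading, their linear scheme fails without channel state information (CSI), but can work if the controller knows the sign of the channel.

A comparison with particular codes leaves open whether some other code, or a nonlinear analog map, does better. We therefore ask: *among all encoders and all packet decoders, which give the best control for a given power?*

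### B. Related Work

<u>*Optimality of coding-free control.*</u> Linear maps are optimal for a scalar Gaussian plant over a scalar Gaussian channel [2], [3]. The proofs match a rate-distortion bound to the channel capacity, as in [4]. Under unknown fading, linear control [1], [5] does not meet this bound. The results of [6], [7] allow general coding over fading channels, with CSI and decoder memory, and anytime capacity [8] also allows unlimited memory. The limits for multiplicative noise in [9], [10] keep one end of the link linear. Here both ends may be nonlinear.

<u>*Low-power and event-triggered communication.*</u> Verdú [11] characterized capacity per unit cost and related it to Fisher information. Koch and Lapidoth [12] showed that one-bit quantization reduces it on noncoherent Rayleigh channels. Chandar, Tchamkerten and Tse [13] found that an unknown transmission time costs energy logarithmic in the timing uncertainty. The same effect appears below. Event-triggered control, and the information carried by its timing, are studied in [14]–[16]. Our pulse scheme combines these known ideas. The main new step is the converse, which must rule out using the plant itself as a decoder memory.

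### C. Contributions

Let $\theta=d\ln A$ be the packet duration in plant time constants. Our results concern the limit $\theta\to0$, with an actuator that applies one fixed map to each packet. The length $d$ may be fixed or grow.

- For scalar and vector plants, every bounded pair of cost and power reached in this limit is also reached by linear control (Theorem 1). This holds even when the capacity bound is not tight.
- For scalar plants, we find the asymptotic stabilization threshold for every $d$ (Theorem 2). One of two schemes always attains it: linear control or event-triggered pulses.
- When pulses can stabilize a scalar plant and linear control cannot, we find the exact growth exponent of the optimal cost (Theorem 2).

Section II gives the model, and Section III analyzes one packet. Sections IV and V treat bounded and unbounded cost. Section VI evaluates the formulas, and Section VII concludes.

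## II. System Model

### A. Plant and Wireless Channel

The plant and the channel are

$$x(t+1)=Ax(t)+u(t)+w(t),\qquad r(t)=H(t)v(t)+z(t),$$

with $A>1$, $x(0)=0$, $w(t)\sim\mathcal N(0,\sigma_w^2)$ and $z(t)\sim\mathcal N(0,I)$. The real matrix $H(t)$ satisfies $0<\mathsf E\|H\|^2<\infty$, so complex and multi-antenna channels are included. The actuator observes $r(t)$ and side information $S(t)$. The sequences $w$, $z$ and $(H,S)$ are i.i.d. and mutually independent. Put $\hat H=\mathsf E[H\mid S]$.

The sign-CSI model of [1] is obtained by replacing $H$ with $|H|$. The signs are independent of the magnitudes, so they act only as private randomness of the controller.

### B. Control Protocol

At time $kd$, the controller chooses a codeword $V_k$ of $d$ symbols as any randomized function of the states observed so far. The actuator receives

$$Y_k=(\mathbf r,\mathbf S),\qquad \mathbf r=\mathbf HV_k+\mathbf z,$$

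where $\mathbf H$ is block diagonal with $d$ independent blocks. It applies $g(Y_k)$ at the last symbol of the packet, and zero at the other symbols. The measurable map $g$ is arbitrary but does not depend on $k$.

We call this a *scheme of length $d$*. The case $d=1$ is coding-free control with arbitrary nonlinearities. Larger $d$ gives the coding-based protocol of [1] with any quantizer, code, modulation and packet decoder. Our converses remain valid if the controller also sees the outputs and fading of all earlier packets.

### C. Performance Metrics

Write the SNR limit as $2\rho\ln A$. The problem is

$$
(\mathrm P)\qquad J^\star=\inf\ \frac{A^2-1}{\sigma_w^2}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathsf Ex(t)^2
\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathsf E|v(t)|^2\le2\rho\ln A .
$$

Let $X_k=x(kd)\sqrt{A^2-1}/\sigma_w$, and rescale $g$ accordingly. Then

$$X_{k+1}=e^\theta X_k+g(Y_k)+W_k,\qquad W_k\sim\mathcal N(0,e^{2\theta}-1),\tag{1}$$

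and the mean energy per packet is at most $2\rho\theta$. Put $\bar J=\limsup_N N^{-1}\sum_{k<N}\mathsf E|X_k|^2$. The objective of (P) lies between $\bar J$ and $e^{2\theta}(\bar J+1)-1$, so we work with $\bar J$.

Three channel gains will appear:

$$
\kappa=\lambda_{\max}(\mathsf EH^{\mathsf T}H),\qquad
\mu=\lambda_{\max}(\mathsf E\hat H^{\mathsf T}\hat H),\qquad
\Phi_d=\sup_{v\ne0}\frac{\Pr(|\mathbf Hv|>1)}{|v|^2}.
$$

For scalar fading, $\Phi_1=\sup_{t>0}t^2\Pr(|H|>t)$. We have $\mu\le\kappa$. Markov's inequality and the law of large numbers give $0<\Phi_d\uparrow\Phi_\infty:=\kappa$.

Throughout, $C$ denotes a finite constant that may change between lines and does not depend on $\theta$.

## III. Single-Packet Case: Channel Analysis

Let $P_v$ and $\mathsf E_v$ denote the law of $Y$ and its expectation when the codeword is $v$. Let $\|\cdot\|_0$ be the norm of $L^2(P_0)$. All estimates in this section are uniform in $d$.

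### A. Weak Codewords

Convexity of divergence gives

$$D(P_v\|P_0)\le\kappa|v|^2/2.\tag{2}$$

For small $v$, we can replace $\kappa$ by $\mu$. Let $\hat P_v$ be the output law when $H$ is replaced by $\hat H$, and put $\mathbf M=\mathsf E\hat{\mathbf H}^{\mathsf T}\hat{\mathbf H}$. Taking the $P_v$-mean of $\ln(d\hat P_v/dP_0)$ gives

$$D(P_v\|P_0)=\tfrac12v^{\mathsf T}\mathbf Mv+D(P_v\|\hat P_v).$$

The last term is additive over symbols, so consider one symbol. The Gaussian logarithmic Sobolev inequality [17] states that $D(P\|\gamma)\le\frac12\mathsf E_P|\nabla\ln(dP/d\gamma)|^2$ for a Gaussian law $\gamma$ with identity covariance. Applied conditionally on $S$, it yields

$$D(P_v\|\hat P_v)\le\tfrac12|v|^2\,\mathsf E\big\|\mathsf E[H\mid r,S]-\mathsf E[H\mid S]\big\|^2 .$$

For a function $f(H)$ with $|f|\le1$, Pinsker's inequality gives

$$\mathsf E\big(\mathsf E[f\mid r,S]-\mathsf E[f\mid S]\big)^2\le2I(H;r\mid S)\le\kappa|v|^2.$$

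The entries of $H$ are $L^2$ limits of bounded functions, and conditional expectation is an $L^2$ contraction. Hence, as $v\to0$,

$$D(P_v\|\hat P_v)=o(|v|^2),\qquad D(P_v\|P_0)\le(\mu+o(1))|v|^2/2.\tag{3}$$

### B. Strong Codewords

Next we bound the probability of reaching a rare set of outputs. Let $P_0(\mathcal E)\le e^{-\ell}$ and $0<\delta<1/2$. Except with probability $\ell^{-2}$, we have $P_0(\mathcal E\mid\mathbf S)\le\ell^2e^{-\ell}$.

Given $(\mathbf H,\mathbf S)$, the likelihood ratio at the received point is $\exp(|\mathbf Hv|^2/2+\mathbf Hv\cdot\mathbf z)$. If $|\mathbf Hv|^2\le2(1-2\delta)\ell$, it exceeds $e^{(1-\delta)\ell}$ with probability at most $e^{-\delta^2\ell/4}$. By the definition of $\Phi_d$,

$$P_v(\mathcal E)\le\ell^{-2}+\ell^2e^{-\delta\ell}+e^{-\delta^2\ell/4}+\frac{\Phi_d|v|^2}{2(1-2\delta)\ell}.$$

The first three terms are $o(1/\ell)$, which proves the following.

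**Proposition 1.** *Fix $\epsilon,v_0>0$. For all sufficiently large $\ell$, if $P_0(\mathcal E)\le e^{-\ell}$ and $|v|\ge v_0$, then*

$$P_v(\mathcal E)\le(\Phi_d+\epsilon)|v|^2/(2\ell).$$

### C. Linear Response

We now show that a bounded statistic which is small under $P_0$ responds linearly to the codeword. We use Le Cam's expansion of the root density [18]. Put

$$\mathbf s=\hat{\mathbf H}^{\mathsf T}\mathbf r,\qquad h_v=\sqrt{dP_v/dP_0}-1.$$

Under $P_0$, the vector $\mathbf s$ has covariance $\mathbf M$. Moreover $v\cdot\mathbf s=aZ$, where $a=|\hat{\mathbf H}v|$ and $Z$ is an independent standard normal variable. The ratio $a^2/|v|^2$ is bounded by a convex combination of copies of $\|\hat H\|^2$. Therefore both $a^2/|v|^2$ and $(v\cdot\mathbf s)^2/|v|^2$ are uniformly integrable over all $v$ and $d$.

The counterpart of $h_v$ for $\hat P_v$ is $\hat h_v=e^{aZ/2-a^2/4}-1$. Gaussian integration gives

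$$\mathsf E_0[(2\hat h_v-aZ)^2\mid a]\le2a^2(1-e^{-a^2/8}).$$

Squared Hellinger distance is at most divergence, so (3) gives $\|h_v-\hat h_v\|_0=o(|v|)$. Together with uniform integrability, this shows

$$\|2h_v-v\cdot\mathbf s\|_0=o(|v|)\quad\text{as }v\to0.\tag{4}$$

Let $\varphi(Y)$ be complex with $|\varphi|\le2$. Since $\mathsf E_v\varphi-\mathsf E_0\varphi=\mathsf E_0[\varphi(2h_v+h_v^2)]$, (2) gives

$$|\mathsf E_v\varphi-\mathsf E_0\varphi|\le\sqrt{2\kappa}\,|v|\,\|\varphi\|_0+\kappa|v|^2.\tag{5}$$

Consider the remainder $e_v=\mathsf E_v\varphi-\mathsf E_0\varphi-\mathsf E_0[\varphi\,v\cdot\mathbf s]$. Given $\epsilon$, choose $v_0$ so that the norm in (4) is at most $\epsilon|v|$ for $|v|\le v_0$. For these $v$,

$$|e_v|\le\epsilon|v|\,\|\varphi\|_0+\epsilon^2|v|^2+\tfrac12\mathsf E_0[|\varphi|(v\cdot\mathbf s)^2].$$

By uniform integrability, the last term is $o(1)|v|^2$ as $\|\varphi\|_0\to0$.

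For $|v|>v_0$, each of the three terms of $e_v$ is $o(1)|v|^2$. For the last two, this follows from Cauchy–Schwarz. For the first, apply Proposition 1 to the set $\{|\varphi|>\|\varphi\|_0^{1/2}\}$, whose $P_0$-probability is at most $\|\varphi\|_0$. We have proved the following.

**Proposition 2.** *For $|\varphi|\le2$ and $\|\varphi\|_0\to0$, uniformly in $v$ and $d$,*

$$\mathsf E_v\varphi=\mathsf E_0\varphi+\mathsf E_0[\varphi\,v\cdot\mathbf s]+o(1)\big(\|\varphi\|_0^2+|v|^2\big).$$

## IV. Bounded-Cost Case: Optimality of Linear Control

In this section we allow a vector plant,

$$X_{k+1}=e^{\theta F}X_k+Bg(Y_k)+W_k,\qquad W_k\sim\mathcal N\Big(0,\int_0^\theta e^{tF}\Omega e^{tF^{\mathsf T}}dt\Big),\tag{6}$$

with $X_k\in\mathbb R^n$ and fixed matrices $F$, $B$ and $\Omega\succ0$. The *power* is the long-run mean energy per packet divided by $\theta$. Model (1) is the case $F=B=1$, $\Omega=2$, with power limit $2\rho$.

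A scheme is *linear* if $V_k$ is linear in $X_k$ and $g$ is linear in $\mathbf r$, with coefficients that may depend on $\mathbf S$.

### A. Limit of an Arbitrary Scheme

Take any sequence of schemes with $\theta\to0$ whose costs $\bar J$ and powers tend to finite limits $J$ and $\mathsf P$. Let $\mu_1\ge\dots\ge\mu_n$ be the largest eigenvalues of $\mathbf M$, padded with zeros if necessary, and put $\Delta=\operatorname{diag}(\sqrt{\mu_i})$. These depend only on $\min(d,n)$, which we make constant by passing to a subsequence. We extract a linear design in four steps.

*1) Stationarity.* Let $(X,V)=(X_k,V_k)$, with $k$ uniform on $\{0,\dots,N-1\}$. Choose $N$ so large that $1/N=o(\theta)$, $\mathsf E|X|^2\le J+o(1)$ and $\mathsf E|V|^2\le\theta(\mathsf P+o(1))$. Put

$$\xi=Bg(Y),\qquad\varphi_\omega=e^{i\omega\cdot\xi}-1,\qquad\tilde X=e^{\theta F}X.$$

The characteristic functions of $X_k$ and $X_{k+1}$ differ by at most $2/N$. Thus (6) gives, uniformly for bounded $\omega$,

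$$\mathsf E\big[e^{i\omega\cdot\tilde X}\mathsf E_V\varphi_\omega\big]=\theta\,\mathsf E\big[e^{i\omega\cdot X}\big(\tfrac12\omega^{\mathsf T}\Omega\omega-i\omega\cdot FX\big)\big]+o(\theta).\tag{7}$$

*2) The actuator reacts weakly to pure noise.* Restrict $\omega$ to a fixed ball on which $|\mathsf Ee^{i\omega\cdot\tilde X}|\ge1/2$. We have $\|\varphi_\omega\|_0^2=-2\operatorname{Re}\mathsf E_0\varphi_\omega$. Hence (5) and (7) imply

$$|\mathsf E_0\varphi_\omega|\le C\theta+C\sqrt{\theta\,|\mathsf E_0\varphi_\omega|},$$

so $|\mathsf E_0\varphi_\omega|\le C\theta$. Averaging $\mathsf E_0[1-\cos(\omega\cdot\xi)]$ over the ball gives

$$\mathsf E_0\min(|\xi|^2,1)\le C\theta.\tag{8}$$

*3) The response is linear.* Put $\xi'=\xi1_{\{|\xi|\le1\}}$, so that $|\varphi_\omega-i\omega\cdot\xi'|\le C\min(|\xi|^2,1)$. For a unit vector $e$ and any $T>0$, (8) gives

$$\mathsf E_0\big[\min(|\xi|^2,1)\,|e\cdot\mathbf s|\big]\le CT\theta+C\sqrt\theta\,\big\|(e\cdot\mathbf s)1_{\{|e\cdot\mathbf s|>T\}}\big\|_0 .$$

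By uniform integrability, the left side is $o(\sqrt\theta)$, uniformly in $e$.

Let $\mathbf n=(\mathbf M^+)^{1/2}\mathbf s$, where $\mathbf M^+$ is the pseudoinverse. Its norm does not depend on $d$. Define $G_\theta=\theta^{-1/2}\mathsf E_0[\xi'\mathbf n^{\mathsf T}]$. Then

$$\mathsf E_0[\varphi_\omega\mathbf n]=i\sqrt\theta\,G_\theta^{\mathsf T}\omega+o(\sqrt\theta).$$

The covariance of $\mathbf n$ is a projection. Bessel's inequality therefore shows that $G_\theta$ is bounded and that

$$-2\operatorname{Re}\mathsf E_0\varphi_\omega=\|\varphi_\omega\|_0^2\ge\theta|G_\theta^{\mathsf T}\omega|^2-o(\theta).\tag{9}$$

We reduce to $n$ dimensions as follows. Choose an orthonormal basis $o_i$ of the row space of $G_\theta$ that diagonalizes the compression of $\mathbf M$, in decreasing order. The vectors $\mathbf M^{1/2}o_i$ are orthogonal and nonzero. By interlacing, their norms are at most $\sqrt{\mu_i}$.

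Let $\tilde G$ have columns $G_\theta o_i$, and let $\tilde V_i=(\mathbf M^{1/2}o_i)\cdot V/\sqrt{\mu_i\theta}$. Pad both with zeros to size $n$. Then $\tilde G\tilde G^{\mathsf T}=G_\theta G_\theta^{\mathsf T}$ and $|\tilde V|^2\le|V|^2/\theta$. Proposition 2 gives

$$\mathsf E\big|\mathsf E_V\varphi_\omega-\mathsf E_0\varphi_\omega-i\theta\,\omega\cdot\tilde G\Delta\tilde V\big|=o(\theta).\tag{10}$$

*4) Passage to the limit.* Along a subsequence, $\tilde G\to G$ and $(X,\tilde V)$ converges in law to some $(X_*,V_*)$. The columns of $G$ lie in the range of $B$. Since second moments are bounded, we may pass to the limit in (7), (9) and (10):

$$\operatorname{Re}\frac{\mathsf E\big[e^{i\omega\cdot X_*}\,i\omega\cdot(FX_*+G\Delta V_*)\big]}{\mathsf Ee^{i\omega\cdot X_*}}\ge\tfrac12\omega^{\mathsf T}(\Omega+GG^{\mathsf T})\omega .$$

As $\omega\to0$, the left side equals $-\omega^{\mathsf T}\operatorname{Cov}(FX_*+G\Delta V_*,X_*)\,\omega+o(|\omega|^2)$. Since $\Omega\succ0$, the matrix $\Sigma=\operatorname{Cov}X_*$ is nonsingular. Let $K=\operatorname{Cov}(V_*,X_*)\Sigma^{-1}$, so that $K\Sigma K^{\mathsf T}\preceq\operatorname{Cov}V_*$. We obtain

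$$
\begin{gathered}
(F+G\Delta K)\Sigma+\Sigma(F+G\Delta K)^{\mathsf T}+GG^{\mathsf T}+\Omega\preceq0,\\
\operatorname{tr}\Sigma\le J,\qquad\operatorname{tr}K\Sigma K^{\mathsf T}\le\mathsf P .
\end{gathered}\tag{11}
$$

### B. Linear Design

Conversely, suppose that (11) holds with $\Sigma\succ0$ and with the columns of $G$ in the range of $B$. Let the columns of $O$ be orthonormal eigenvectors of $\mathbf M$ for the positive $\mu_i$, and zero otherwise. They can be supported on the first $\min(d,n)$ symbols. Let $\mathbf C=\Delta^+O^{\mathsf T}\hat{\mathbf H}^{\mathsf T}$, replaced by zero whenever its norm exceeds $T$. Use

$$V_k=\sqrt\theta\,OKX_k,\qquad Bg(Y)=\sqrt\theta\,G\mathbf C\mathbf r .$$

The state covariance then obeys the affine recursion

$$\Sigma_{k+1}=\Sigma_k+\theta\big(F_T\Sigma_k+\Sigma_kF_T^{\mathsf T}+G\,\mathsf E[\mathbf C\mathbf C^{\mathsf T}]G^{\mathsf T}+\Omega\big)+O(\theta^2)(1+\|\Sigma_k\|),$$

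where $F_T=F+G\,\mathsf E[\mathbf C\mathbf HO]K$. We have $\mathsf E[\mathbf C\mathbf C^{\mathsf T}]\preceq I$. Also $F_T\to F+G\Delta K$ as $T\to\infty$, and this matrix is Hurwitz by (11).

For any $\epsilon>0$, taking $T$ large and then $\theta$ small therefore gives $\lim_k\Sigma_k\preceq\Sigma+\epsilon I$. The power is at most $\operatorname{tr}K(\Sigma+\epsilon I)K^{\mathsf T}$. The whole argument applies to every subsequence, which proves the following.

**Theorem 1.** *Consider schemes for (6), of arbitrary lengths, with $\theta\to0$. Suppose that their costs and powers tend to finite limits $J$ and $\mathsf P$. For every $\epsilon>0$, each sufficiently late scheme can be replaced by a linear scheme with the same $d$ and $\theta$, cost at most $J+\epsilon$, and power at most $\mathsf P+\epsilon$.*

**Remark 1.** For vector plants, [1] suggests giving priority to the state that is farthest from its target. In this limit and protocol, such state-dependent scheduling cannot improve on linear control.

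### C. Scalar Plant

For model (1), minimizing over $G$ in (11) gives $2\Sigma+2\le\mu K^2\Sigma^2\le2\rho\mu\Sigma$. A bounded cost therefore requires $\rho\mu>1$ and $J\ge1/(\rho\mu-1)$.

Conversely, let $1/\mu<\rho'<\rho$. The choices $\Sigma=1/(\rho'\mu-1)$, $K^2\Sigma=2\rho'$ and $G=-\sqrt\mu K\Sigma$ satisfy (11) with $\mathsf P=2\rho'$. Letting $\rho'\uparrow\rho$, we find that as $\theta\to0$,

$$J^\star\to\begin{cases}1/(\rho\mu-1),&\rho\mu>1,\\ \infty,&\rho\mu\le1.\end{cases}\tag{12}$$

## V. Unbounded-Cost Case: Analysis and Optimal Design

We return to model (1). When $\rho\mu\le1$, the plant may still be stabilizable for each $\theta$, with a cost that diverges as $\theta\to0$. The actuator can then act on many scales at once, so the compactness used above is unavailable.

### A. A Test Function for Any Actuator

Fix $\delta\in(0,1/4)$. Let $\xi$ be any real random variable with median $m$, and suppose that $\sigma>0$ satisfies

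$$\mathsf E\min\{(\xi-m)^2/\sigma^2,1\}=C_0\theta,\tag{13}$$

where the large constant $C_0$ will depend only on $\delta$. For small $\theta$, we construct $q:\mathbb R\to(0,\infty)$ such that, for all $x$ and $y$,

$$\mathsf Eq(e^\theta x+\xi)\le e^{-(1-\delta)\theta}q(x),\tag{14}$$

$$q(x)\le(1+\delta|x-y|/\sigma)\,q(y).\tag{15}$$

Translating the state by $m/(e^\theta-1)$ and rescaling, we may assume $m=0$ and $\sigma=1$. Assume first that $\xi$ is bounded.

*1) Definition.* Let $\eta=\Pr(|\xi|>1)$. Let $\xi_0$ and $\xi_1$ have the laws of $\xi$ given $|\xi|\le1$ and $|\xi|>1$, respectively, omitting $\xi_1$ if $\eta=0$. Thus $(1-\eta)\mathsf E\xi_0^2+\eta=C_0\theta$, which we take to be at most $1/4$.

Let $\zeta$ be the sum of $\xi_0$ and a Poisson number of copies of $\xi_1$, all independent, where the Poisson mean is

$$\lambda=\frac{\eta}{1-\eta}\,(1+\mathsf E|\xi_0|).$$

With i.i.d. copies $\zeta_j$, and with $s=1/\delta$ and $\alpha=1-\delta/2$, define

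$$U=\sum_{j\ge1}e^{-\theta j}\zeta_j,\qquad\psi(y)=\max(|y|,s)^{-\alpha},\qquad q(x)=\mathsf E\psi(x+U).$$

The function $\psi$ satisfies (15), and hence so does $q$. Also,

$$\psi(e^\theta y)\le e^{-\alpha\theta}\psi(y)+\theta s^{-\alpha}1_{\{|y|\le s\}}.$$

For $\zeta$ independent of $U$, the sum $\zeta+U$ has the law of $e^\theta U$. Therefore

$$\mathsf Eq(e^\theta x+\zeta)\le e^{-\alpha\theta}q(x)+\theta s^{-\alpha}\Pr(|x+U|\le s).\tag{16}$$

*2) The last term is small.* Let $U''$ be the sum of those terms $e^{-\theta j}\xi_1$ in $U$ whose modulus exceeds one. Put $U'=U-U''$. By Poisson splitting, $U'$ and $U''$ are independent.

Each sign of $\xi_0$ has probability at most $2/3$, because zero is a median of $\xi$. By Cauchy–Schwarz, $\operatorname{Var}\xi_0\ge\mathsf E\xi_0^2/3$. For every $|y|>1$,

$$\sum_{j\ge1}e^{-2\theta j}y^2\,1_{\{e^{-\theta j}|y|\le1\}}\ge\frac1{e^{2\theta}-1}.$$

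Consequently, for $\theta\le1/4$,

$$b^2:=\operatorname{Var}U'\ge\frac{\operatorname{Var}\xi_0+\lambda}{e^{2\theta}-1}\ge\frac{C_0}9 .$$

We use the nonuniform Berry–Esseen inequality [19]. For independent centered variables $Z_i$ with total variance $b^2$, and a standard normal $Z$, it states that

$$\Big|\Pr\Big(\sum_iZ_i\le bt\Big)-\Pr(Z\le t)\Big|\le\frac{C\sum_i\mathsf E|Z_i|^3}{b^3(1+|t|)^3}$$

with an absolute constant $C$. The variable $U'-\mathsf EU'$ is a limit in law of such sums, with $|Z_i|\le2$ and with converging variances. Take $C_0\ge9s^2$, so that $1\le s\le b$, and put $b_y=b+|y+\mathsf EU'|$. Then

$$\Pr(|y+U'|\le s)\le Cs/b_y,\qquad\mathsf E\psi(y+U')\ge(s+b_y)^{-\alpha}\ge(2b_y)^{-\alpha},$$

where the second bound uses Jensen's inequality. It follows that

$$s^{-\alpha}\Pr(|y+U'|\le s)\le2C(s/b)^{1-\alpha}\,\mathsf E\psi(y+U').$$

Choose $C_0$ so large that $2C(s/b)^{1-\alpha}\le\delta/4$. Setting $y=x+U''$ and averaging turns (16) into

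$$\mathsf Eq(e^\theta x+\zeta)\le(e^{-\alpha\theta}+\delta\theta/4)\,q(x).\tag{17}$$

*3) Return to $\xi$.* By (15) and Jensen's inequality, $\mathsf Eq(y+\xi_0)\ge q(y)/(1+\mathsf E|\xi_0|)$. Keeping only the Poisson counts zero and one gives

$$\mathsf Eq(y+\xi)\le(1-\eta)e^\lambda\,\mathsf Eq(y+\zeta).$$

Here $(1-\eta)e^\lambda\le e^{\lambda-\eta}$ and $\lambda-\eta=O((C_0\theta)^{3/2})$. With (17), this proves (14) for small $\theta$.

If $\xi$ is unbounded, clip it to $[-T,T]$ with $T>1$. This preserves the median and (13). Normalize the resulting function by $q_T(0)=1$. By (15) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a positive $q$ as $T\to\infty$. This limit satisfies (15), and Fatou's lemma gives (14).

**Proposition 3.** *For each $\delta\in(0,1/4)$ there are $C_0,\theta_0>0$ with the following property. If $\theta\le\theta_0$ and $\xi$ satisfies (13), then some positive function $q$ satisfies (14) and (15).*

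### B. Lower Bound for All Schemes

Consider schemes that meet the power limit, with $\theta\to0$ and $d\to d_*\in\{1,2,\dots,\infty\}$. Put $\Phi=\Phi_{d_*}$. Fix $\beta\in(0,1]$, and assume that

$$\bar J\le\theta^{-2\beta}\ \text{ if }\beta<1,\qquad\bar J<\infty\ \text{ if }\beta=1.\tag{18}$$

Fix $\epsilon\in(0,1)$. By (3), there is $v_0>0$ such that $D(P_v\|P_0)\le(\mu+\epsilon)|v|^2/2$ for $|v|\le v_0$. Put $\delta=\epsilon\min(1,v_0^2)/6$, and take $\theta$ sufficiently small.

*1) Reference law.* Under $Q_1$, let $\mathbf S$ have its usual law, and let the coordinates of $\mathbf r$ be i.i.d. standard Cauchy and independent of $\mathbf S$. Put

$$Q=(1-\delta\theta)P_0+\delta\theta\,Q_1 .$$

Let $\xi=g(Y)+W$ with $Y\sim Q$. This variable has no atoms, so some $\sigma$ satisfies (13). Let $q$ be given by Proposition 3.

The bound on the density of $W$ gives $\Pr(|\xi-m|\ge\sqrt\theta)\ge1/3$. Hence (13) implies $\sigma^2\ge1/(3C_0)$. Define $\mathcal E=\{y:|g(y)-m|>\sigma\}$. By (13) and the symmetry of $W$,

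$$Q(\mathcal E)\le2C_0\theta,\qquad P_0(\mathcal E)\le3C_0\theta=:e^{-\ell},$$

so that $\ell\sim\ln(1/\theta)$.

*2) Truncation.* Let $R=\sqrt{(\bar J+1)/\delta}$. Let $q_-$ and $q_+$ be the minimum and maximum of $q$ on $[-R,R]$. Define

$$f=\min(q,q_+)+\delta q_-,\qquad\bar f(x)=\mathsf Ef(x+W),\qquad f_1(x)=\mathsf E_Q\bar f(e^\theta x+g(Y)).$$

Both $f$ and $\bar f$ satisfy (15). The lower bound on $\sigma$ gives $\sup f/\inf f\le CR$.

By (14) and Jensen's inequality, $f_1\le f$ everywhere. On $[-R,R]$, the ratio $f_1/f$ is at most $(e^{-(1-\delta)\theta}+\delta)/(1+\delta)$. Thus

$$\ln f_1(x)\le\ln f(x)-(1-3\delta)\,\theta\,1_{\{|x|\le R\}}.\tag{19}$$

*3) Gain from one codeword.* Put $L_x(y)=\bar f(e^\theta x+g(y))/f_1(x)$. Values of $g$ outside $\mathcal E$ differ by at most $2\sigma$. Therefore

$$\mathsf E_QL_x=1,\qquad L_x\le CR,\qquad L_x\le\frac{1+2\delta}{1-Q(\mathcal E)}\le e^{3\delta}\ \text{ outside }\mathcal E .$$

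We claim that, for all $x$ and $v$,

$$\mathsf E_v\ln L_x\le2\delta\theta+\big(\max\{\mu,\beta\Phi\}+3\epsilon\big)|v|^2/2.\tag{20}$$

Jensen's inequality gives

$$\mathsf E_v\ln L_x\le D(P_v\|P_0)+\ln\mathsf E_0L_x\le D(P_v\|P_0)+2\delta\theta .$$

This proves (20) for $|v|\le v_0$. If $\beta=1$ and $d_*=\infty$, it proves (20) for all $v$, by (2).

In the remaining cases $|v|>v_0$. Outputs outside $\mathcal E$ contribute at most $3\delta\le\epsilon|v|^2/2$. Proposition 1 gives

$$p:=P_v(\mathcal E)\le(\Phi+\epsilon)|v|^2/(2\ell).$$

If $\beta<1$, then $\ln L_x\le(\beta+o(1))\ell$ by (18), and (20) follows.

If $\beta=1$ and $d_*<\infty$, let $\nu$ be the dimension of $\mathbf r$. The Gaussian noise gives $dP_v/dQ_1\le(2+2|\mathbf r|^2)^\nu$. Hence

$$\mathsf E_v\big[L_x(2+2|\mathbf r|^2)^{-\nu}\big]\le\frac1{\delta\theta}.$$

Also $\mathsf E_v(2+2|\mathbf r|^2)\le C|v|^2$. Applying Jensen's inequality twice, conditionally on $\mathcal E$, yields

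$$\mathsf E_v[1_{\mathcal E}\ln L_x]\le p\ln\frac1\theta+(\nu+1)\,p\ln\frac{C|v|^2}p .$$

The last term is $o(1)|v|^2$, because $p/|v|^2\to0$ uniformly. This completes the proof of (20).

*4) Summation.* By Jensen's inequality in $W_k$,

$$\mathsf E[\ln f(X_{k+1})\mid X_k,V_k]\le\ln f_1(X_k)+\mathsf E_{V_k}\ln L_{X_k}.$$

Insert (19) and (20), and average over $k$. The function $\ln f$ is bounded, so its increments average to zero. By Chebyshev's inequality, the lower limit of the time average of $\Pr(|X_k|\le R)$ is at least $1-\delta$. Hence

$$(1-3\delta)(1-\delta)\le2\delta+\rho\big(\max\{\mu,\beta\Phi\}+3\epsilon\big).$$

Letting $\epsilon\to0$ gives the following.

**Proposition 4.** *If schemes with $\theta\to0$ and $d\to d_*$ meet the power limit and (18), then $\rho\max\{\mu,\beta\Phi_{d_*}\}\ge1$.*

### C. Event-Triggered Design

Suppose that $\rho\beta\Phi_{d_0}>1$, with $d_0$ finite and $0<\beta<1$. We use only the first $d_0$ symbols of each packet and ignore the side information. Choose a codeword $a$ and $\delta>0$ such that

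$$h=|\mathbf Ha|,\qquad p=\Pr(h>1),\qquad(1+\delta)|a|^2/p<\rho\beta.\tag{21}$$

Put $\ell=\ln(1/\theta)$, $R=\theta^{-\beta}$ and $\tau=\sqrt{2(1+\delta)\ell}$. By continuity at zero, there is $\omega>0$ such that $\mathsf Eh^{1+i\omega}=m_1e^{i\phi}$ with $m_1>0$. Let $\chi(t)=t\cos(\omega\ln t)$ and $\chi(0)=0$. This function is Lipschitz. With a large constant $\Lambda$ and $c=R/(\Lambda\ell)$, the actuator is

$$g=\begin{cases}0,&|\mathbf r|\le\tau,\\ \ell-R,&\tau<|\mathbf r|\le\ell,\\ c\,\chi(|\mathbf r|),&|\mathbf r|>\ell.\end{cases}$$

The middle branch resets the state from $R$ to $\ell$. The last branch repairs rare failures. Its oscillation, reminiscent of a Nussbaum gain [20], lets the amplitude of a codeword select the direction of the control.

*1) Recovery.* We first steer any state $x$ into $[R/4,3R/4]$. Let $y=x-R/2$ with $|y|>R/4$. We have

$$\mathsf E\chi(th)=m_1t\cos(\omega\ln t+\phi).$$

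Put $c_1=m_1/\mathsf Eh^2$ and $c_0=c_1e^{-2\pi/\omega}$. Send $ta$, choosing $t$ so that $ct\in[c_0|y|,c_1|y|]$ and the cosine equals $-\operatorname{sgn}y$. Then

$$\mathsf E\big(y+c\chi(th)\big)^2\le(1-m_1c_0)\,y^2 .$$

The actual control satisfies

$$|g-c\chi(th)|\le Cc|\mathbf z|+R/\Lambda+R\,1_{\{\tau<|\mathbf r|\le\ell\}}.$$

Since $t\ge c_0\Lambda\ell/4$, the last event has probability at most $\Pr(|\mathbf z|>\tau)+\Pr(0<h\le8/(c_0\Lambda))$. For large $\Lambda$ and small $\theta$, the $L^2$ norm of this error is therefore an arbitrarily small multiple of $|y|$. The same is true of $(e^\theta-1)x+W$.

Thus $\mathsf Ey^2$ contracts by a fixed factor at each step until $|y|\le R/4$. Summing the geometric series, recovery from $x$ has

$$\text{mean energy}\le C\ell^2(1+x^2/R^2),\qquad\text{mean total cost}\le C(R^2+x^2).\tag{22}$$

*2) Rounds.* Let $I=[\ell-1,\ell+1]$. A round starts in $[\ell-1,3R/4]$ and has three phases.

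- *Wait.* Send zero while $0<X<R$, for at most $\lfloor\ell/\theta\rfloor$ packets.
- *Fire.* Send the pulse $\tau a$ while $|X-R|\le1$, for at most $\lceil\ell\rceil$ packets.
- *Check.* If $X\in I$, the round succeeds. Otherwise, run recovery.

For a pulse, $|\mathbf r|/\tau\to h$ as $\theta\to0$. Fatou's lemma and dominated convergence give

$$\Pr(\tau<|\mathbf r|\le\ell)\ge p-o(1),\qquad\mathsf E\big[|\mathbf r|^21_{\{|\mathbf r|>\ell\}}\big]=o(\ell).\tag{23}$$

A round therefore contains at most $1/p+o(1)$ pulses on average. Index time from the start of the round, and consider five exceptional events.

| Event | Probability at most |
|---|---|
| A waiting packet has $\lvert\mathbf z\rvert>\tau$ | $\ell\theta^{\delta/2}$, by the Gaussian tail |
| $\sup_k\big\lvert\sum_{j<k}e^{-\theta(j+1)}W_j\big\rvert>\ell/2$ | $4/\ell^2$, by Kolmogorov's inequality |
| $\lvert W_j\rvert>\theta^{1/4}$ for some $j\le2\ell/\theta$ | $o(\ell^{-2})$ |
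| All $\lceil\ell\rceil$ pulses have $\lvert\mathbf r\rvert\le\tau$ | $(1-p/2)^\ell$ |
| A pulse has $\lvert\mathbf r\rvert>\ell$ | $o(1/\ell)$, by (23) |

Their union has probability $o(1/\ell)$. Outside it, $|e^{-\theta k}X_k-X_0|\le\ell/2$ during the wait. The state then stays positive and reaches $R$ before the deadline.

Because $\beta<1$, each packet of the first two phases with $g=0$ moves the state by $o(1/\ell)$. The first detected pulse therefore moves it from $R+o(1)$ to $\ell+o(1)$, and the round succeeds. If the round started in $I$, the wait lasts at least

$$T_0=\theta^{-1}\ln\frac R{2\ell}=(\beta-o(1))\,\ell/\theta .$$

Let $X_e$ be the state after firing. The preceding state lies in $(0,R+1]$, so

$$\frac{X_e^2}{R^2}\le C\Big(1+R^{-2}\sum_jW_j^2+\ell^{-2}\sum_j|\mathbf r_j|^21_{\{|\mathbf r_j|>\ell\}}\Big),$$

where the sums run over the first two phases. By (23) and the Gaussian tail, the last two terms have mean $o(1/\ell)$. Hence

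$$\mathsf E\big[(1+X_e^2/R^2)1_{\text{failure}}\big]=o(1/\ell).$$

By (22), a whole round has mean energy at most $\tau^2|a|^2/p+o(\ell)$, and mean total cost at most $CR^2\ell/\theta$. These bounds are uniform in the starting state.

*3) Long-run averages.* Call the period between two successive successes a cycle. Given the past, a cycle contains $1+o(1)$ rounds on average, and lasts at least $T_0$ packets with probability $1-o(1)$.

For the cycles begun before packet $N$, the lengths truncated at $T_0$ sum to at most $N+T_0$. The mean number of these cycles is therefore at most $(1+o(1))(N/T_0+1)$. The initial recovery from zero and the rounds up to the first success have finite mean energy and cost.

The long-run cost is thus at most $CR^2$. By (21), the long-run energy per packet is at most

$$(1+o(1))\,\frac{2(1+\delta)|a|^2}{p\beta}\,\theta<2\rho\theta .$$

**Proposition 5.** *Let $d_0<\infty$, $0<\beta<1$ and $\rho\beta\Phi_{d_0}>1$. There are $C,\theta_0>0$ such that $J^\star\le C\theta^{-2\beta}$ whenever $d\ge d_0$ and $\theta\le\theta_0$.*

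### D. Optimal Cost and Mode Selection

We can now solve (P). Part 1 below is (12). Part 2 follows from Proposition 4 with $\beta<1/(\rho\Phi)$ and Proposition 5 with $\beta\downarrow1/(\rho\Phi)$. Part 3 is Proposition 4 with $\beta=1$.

**Theorem 2.** *Fix $\rho>0$ in (P). Let $\theta=d\ln A\to0$ and $d\to d_*\in\{1,2,\dots,\infty\}$, and put $\Phi=\Phi_{d_*}$.*

1. *If $\rho\mu>1$, then $J^\star\to1/(\rho\mu-1)$. Linear control attains this limit.*
2. *If $\rho\mu<1<\rho\Phi$, then $J^\star=\theta^{-2/(\rho\Phi)+o(1)}$. Event-triggered pulses attain this exponent.*
3. *If $\rho\max\{\mu,\Phi\}<1$, then eventually $J^\star=\infty$.*

*In particular, for fixed $d$ and $A\downarrow1$, the infimum of the SNRs at which a scheme of length $d$ has finite cost is*

$$(1+o(1))\,\frac{2\ln A}{\max\{\mu,\Phi_d\}}.$$

**Mode-Selection Criteria (fast-sampling limit).** Use linear coding-free control if $\rho\mu>1$. Otherwise, use event-triggered pulses if $\rho\Phi_d>1$. If both products are below one, no scheme of length $d$ stabilizes the plant.

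**Remark 2.** The capacity argument of [3] gives the asymptotic bound $J^\star\ge1/(\rho\kappa-1)$ for $\rho\kappa>1$. By (12), this bound is tight in the present setting exactly when $\mu=\kappa$. Longer packets can lower the stability threshold toward the capacity limit, but they do not lower the cost in Part 1.

**Remark 3.** The condition $\theta\to0$ cannot be replaced by $A\downarrow1$ alone. If $\rho\mu\le1<\rho\kappa$, then (12) gives $J^\star\to\infty$ as $\theta\to0$. With $d=\lfloor\theta_0/\ln A\rfloor$, however, Proposition 5 keeps $J^\star$ bounded.

**Remark 4.** Suppose that several plants with pole $A$ have separate actuators and independent channels, and that the sum of their powers is limited, as in [1]. Theorem 2 applies to each loop. For fixed $d$, the least total SNR is asymptotically $2\ln A\sum_i1/\max\{\mu^{(i)},\Phi_d^{(i)}\}$. Channel inversion therefore remains optimal at the threshold, with this effective gain.

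## VI. Numerical Results

The table evaluates the threshold for $d=1$ and $\kappa=1$. The last column is the extra power relative to the capacity limit $2\ln A/\kappa$.

| Fading and CSI | $\mu$ | $\Phi_1$ | Mode with lowest threshold | Loss |
|---|---|---|---|---|
| Real Gaussian, no CSI | $0$ | $0.331$ | Pulses | 4.80 dB |
| Real Gaussian, sign at controller | $2/\pi$ | $0.331$ | Linear | 1.96 dB |
| Complex Rayleigh, no CSI | $0$ | $1/e$ | Pulses | 4.34 dB |
| Complex Rayleigh, phase at actuator | $\pi/4$ | $1/e$ | Linear | 1.05 dB |

The first two rows are the fast-fading models of [1]. With sign CSI, the linear scheme of [1] is asymptotically optimal among all coding-free schemes, in both threshold and cost.

For real Gaussian fading, spreading a pulse evenly over the packet gives $\Phi_d\ge\max_tt\Pr(\chi_d^2>dt)$. Approximate values of this bound are as follows.

| $d$ | 2 | 4 | 8 | 16 | 32 | 34 |
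|---|---|---|---|---|---|---|
| Bound | 0.368 | 0.420 | 0.486 | 0.559 | 0.633 | 0.640 |

Since $2/\pi\approx0.637$, these pulses still need more power than the sign-CSI linear scheme at $d=32$. They need less at $d=34$.

## VII. Concluding Remarks

We have compared coding-free and coding-based control over all encoders and all fixed packet decoders, in the limit of fast sampling. At bounded cost and power, linear control is asymptotically optimal for scalar and vector plants. For scalar plants, nonlinear schemes lower the asymptotic stability threshold exactly when $\Phi_d>\mu$. Event-triggered pulses then attain both the threshold and the optimal cost exponent.

The results are asymptotic, and the errors in the pulse regime can vanish slowly. The boundaries between the three regimes are covered only by (12). Actuators that vary with time or retain information between packets are outside the model. For vector plants, the stabilization threshold below the linear regime remains open.
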